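\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\pto}{\rightharpoonup}

\begin{document}

\title{Connecting Tree Decompositions of Bounded Width by Piecewise Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
One heap, or one graph, can be described by many different trees. Iosif,
Rogalewicz and Vojnar showed that the canonical trees of a \emph{local} heap
differ only by a rotation, that is, by the choice of a root. We prove a
counterpart for all hypergraphs. Consider subcubic tree decompositions with the
hyperedges at the leaves and bags of size at most $K$. Any two such
decompositions of a hypergraph are connected by linearly many moves, and no bag
on the way exceeds size $K$. Each move cuts the tree into boundedly many pieces,
rotates them and glues them back. The same holds for path decompositions. It
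follows that, for every $k$, the equalities between graphs of tree-width at most
$k$ over a finite alphabet have a finite axiomatization that uses no extra
width, provided that contexts and their rotation are added to the signature. For
$k\geq4$, contexts without rotation do not suffice.
\end{abstract}

\section{Introduction}

Inductive definitions in Separation Logic (SL), like graph grammars, describe a
structure by a tree that records how it was assembled. This makes tree automata
a natural tool for comparing definitions. The obstacle is what Iosif, Rogalewicz
and Vojnar \cite{IRV} call the \emph{polymorphic representation} problem:
different trees may describe the same structure. A doubly-linked list, for
instance, can be unfolded from either end or from the middle.

They solve this problem for \emph{local} heaps, whose pointers all run along a
spanning tree. Two canonical trees that describe such a heap are
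\emph{rotations} of each other: they are one tree hung from two different roots.
Closing an automaton under rotation therefore gives a complete entailment test.
The argument stops at non-local structures, such as cyclic lists or trees with
linked leaves.

We ask which operations take the place of rotation in general. They should have
a finite description, and they should relate any two trees for the same
structure. They should also respect the number $K$ of variables in use at any
one point, since $K$ fixes the alphabet of the automata. In graph terms, $K$ is
the bag size of a tree decomposition. The last requirement is the difficult one,
because an optimal decomposition may have no spare room anywhere.

Our answer is that rotation remains complete if it is applied piecewise. An
\emph{$N$-rotation} cuts a tree into at most $N$ pieces, rotates each of them,
and joins them again. We prove the following.
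\begin{itemize}
\item For every $K$ there is an $N$ such that any two tree decompositions of a
hypergraph, with bags of size at most $K$, are connected by $N$-rotations that
keep all bags within this size (Theorem~\ref{thm:main}). Decompositions are
taken to be subcubic, with the $n$ hyperedges at the leaves. At most $2n$ moves
are needed, and for fixed $K$ they can be found in polynomial time. The theorem
also holds for path decompositions.
\item Extend the usual operations on graphs with at most $K$ sources by
operations on contexts, one of which is rotation. The extension adds no width.
Over a finite alphabet, finitely many equations then prove all equalities
between graph terms (Theorem~\ref{thm:eq}).
\item For $K\geq5$, this fails if rotation is removed from the signature, already
for directed graphs (Theorem~\ref{thm:neg}).
\end{itemize}
For equality-free SL predicates that allocate all their variables, we obtain a
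characterization of entailment that needs neither locality nor connectivity
(Corollary~\ref{cor:sl}). It is not a decision procedure.

The proof finds, in any large hypergraph of small tree-width, a long and uniform
\emph{strip} of bounded size. Every decomposition can be straightened along
almost any part of this strip without gaining width. Two given decompositions
can therefore be made to share a segment, possibly traversed in opposite
directions. We freeze that segment into a single tile and continue by induction.

\medskip\noindent\emph{Related work.}
Entailment is decidable for progressing, connected and established definitions
\cite{IRS}, and it is 2EXPTIME-complete for them \cite{EIP,PZ}. These procedures
compare sets of heaps without transforming one tree into another.

Complete equations for graph expressions with unboundedly many sources go back
to \cite{BC}. Courcelle and Engelfriet \cite{CE} asked for finite presentations
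at a fixed width, in the signature without contexts. Such presentations were
given for tree-width two \cite{CP} and three \cite{DHP}. We enlarge the
signature, keep the width, and cover every tree-width. Kalampakas \cite{Kal}
studies width-bounded derivations in a related calculus with a different width
measure. Arrighi et al.\ \cite{AFOW} connect two vertex orders of cutwidth $k$
by swaps of neighbours, through orders of cutwidth $2k$.

Several ingredients come from earlier work. Our pieces form an agreement forest
in the sense of phylogenetics \cite{AS}. Linked chains of separations, and the
idea of carrying a separator along disjoint paths, are standard \cite{Tho,Lag}.
Repeatedly reducing a part of bounded size is the method of \cite{ACPS}. The
closest structural results are the typical sequences of \cite{BK} and the
Dealternation Lemma of \cite{BP}. They provide \emph{some} optimal decomposition
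that is compatible with a given one. We need to reach \emph{every} decomposition
of the given width, by moves of bounded size.

\section{Definitions}

We fix $K\geq1$ and write $[n]=\{1,\ldots,n\}$. A quantity is \emph{bounded} if
it is at most a function of $K$.

\subsection{Tiles and Tiled Trees}

A \emph{port} is a finite set of vertices. A \emph{tile} is either a \emph{leaf
tile}, which has one port, or a \emph{link}, which has two ports and a natural
number called its \emph{limit}. Leaf tiles stand for hyperedges or heap cells.
Links will stand for frozen segments of a tree. Let $H$ be a finite set of
tiles. For $X\subseteq H$, we write $V(X)$ for the set of vertices in the ports
of $X$, and $\partial X=V(X)\cap V(H\setminus X)$ for its \emph{boundary}.

\begin{definition}
A \emph{tiled tree} of $H$ is a finite unrooted tree $T$ of maximum degree at
most three, with the ports of $H$ placed at distinct nodes. The port of a leaf
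tile is at a node of degree at most one. The ports of a link are at adjacent
nodes of degree at most two.
\end{definition}

The edge between the ports of a link is a \emph{link edge}. Other edges are
\emph{ordinary}, and nodes without a port are \emph{blank}. The \emph{span} of a
vertex is the least subtree containing all ports in which it occurs. The
\emph{hull} $T[X]$ is the least subtree containing all ports of $X$. The
\emph{load} of a node or an edge is the number of spans that contain it. We call
$T$ \emph{narrow} if every node has load at most $K$ and every link edge has
load at most the limit of its link.

If the tiles are the hyperedges of a hypergraph, the spans form a tree
decomposition, and the loads of the nodes are its bag sizes. Conversely, any tree
decomposition can be put in this form without increasing its width. For path
decompositions, we represent a hyperedge by a link of limit $K$ with both ports
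equal to its vertex set, and we require $T$ to be a path.

To \emph{trim} a tiled tree, repeatedly delete blank leaves and suppress blank
nodes of degree two. This does not affect narrowness, and we identify trees that
have the same trimmed form. To \emph{forget} a tile is to make its nodes blank.
We write $T|X$ for the result of forgetting all tiles outside $X$.

A \emph{path in $X$} is a nonempty sequence of distinct vertices in which any two
consecutive ones belong to a common tile of $X$.

\begin{lemma}\label{lem:cover}
Let $P$ be a path in $X$, and let $R$ be the least subtree of $T$ containing the
spans of its two ends. Every node of $R$, and every edge of $R$ except the link
edges of $X$, lies in the span of a vertex of $P$.
\end{lemma}
\begin{proof}
The spans of two consecutive vertices of $P$ meet or are joined by a link edge
of $X$. So the spans and these edges form a subtree, which contains $R$.
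\qed\end{proof}

\subsection{Rotations}

\begin{definition}
Two tiled trees $T,T'$ of $H$ differ by an \emph{$N$-rotation} if $H$ has a
partition into at most $N$ \emph{pieces} such that $T|X=T'|X$ for every piece
$X$, and the hulls of the pieces are pairwise disjoint both in $T$ and in $T'$.
\end{definition}

If we give roots to $T$ and $T'$, each piece inherits two roots, and its two
rooted versions are rotations of each other in the sense of \cite{IRV}. The case
$N=1$ is a plain change of root.

\begin{example}\label{ex:cycle}
A cyclic list has leaf tiles $e_1,\ldots,e_n$, where $e_a$ has port
$\{v_{a-1},v_a\}$ and $v_0=v_n$. Hang these tiles from a path in the order
$e_1,\ldots,e_n$, or in the order $e_1,\ldots,e_i,e_n,\ldots,e_{i+1}$. Both trees
are narrow for $K=3$. They differ by a $2$-rotation that turns the second piece
around.
\end{example}

\subsection{Graphs, Contexts, and Terms}\label{sec:terms}

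Fix a finite ranked alphabet of hyperedge labels. A \emph{graph} of sort
$n\leq K$ is a finite labelled hypergraph with $n$ distinct, numbered
\emph{sources}, up to isomorphism. The \emph{atoms} are the empty graph, the
graph consisting of one source, and the single hyperedges whose vertices are all
sources, numbered in order of first occurrence. \emph{Plain terms} are built
from atoms by two operations.
\begin{itemize}
\item For $s,t$ of the same sort, $s*t$ is their disjoint union with equally
numbered sources fused.
\item For $t$ of sort $m$ and an injective partial map $\theta:[m]\pto[n]$, the
graph $\theta(t)$ has sort $n$. Source $i$ becomes source $\theta(i)$. Sources
outside the domain are \emph{dropped}: they remain as vertices but lose their
numbers. Numbers outside the range are given to new isolated vertices.
\end{itemize}
These are the usual hyperedge-replacement operations. Plain terms denote exactly
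the graphs that have a tree decomposition with bags of size at most $K$, one of
which contains the sources \cite{CE}. In SL, the sources are the free variables,
and dropping is existential quantification.

A \emph{context} is a hypergraph with $m$ distinct \emph{inputs} and $n$ distinct
\emph{outputs}. Its sort consists of a \emph{cost} $c\leq K$ and of the map
$\theta:[m]\pto[n]$ such that $\theta(i)=j$ iff input $i$ is output $j$. The cost
counts the sources needed on the way from the hole to the root. \emph{Terms} may
use the following operations besides the plain ones.
\begin{itemize}
\item $\hat\theta$ is the edgeless context with map $\theta$ whose vertices are
all inputs or outputs. Its cost is $\max(m,n)$.
\item $\langle t\rangle$ is the graph $t$ of sort $n$, with its sources as both
inputs and outputs. Its cost is $n$.
\item $C;D$ fuses the outputs of $C$ with the inputs of $D$. Its cost is the
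larger of the two costs.
\item The \emph{frame} $C^+$ adds a new vertex as last input and last output. It
raises the cost by one, and is allowed only if the cost of $C$ is below $K$.
\item The \emph{rotation} $C^\dagger$ exchanges inputs and outputs, at the same
cost.
\item $C[t]$ is the graph obtained by fusing the sources of $t$ with the inputs
of $C$. Its sources are the outputs of $C$.
\end{itemize}
There are finitely many sorts and operations. An equation between terms with
sorted variables is \emph{valid} if both sides have the same value in every
ground instance. The following equations are valid. Here $\theta^+$ extends
$\theta$ by $m+1\mapsto n+1$, and $\iota:[n]\to[n+1]$ is the inclusion.
\begin{equation}\label{eq:flat}
\begin{aligned}
(C;D)[X]&=D[C[X]]\quad & \hat\theta[X]&=\theta(X)\quad & \langle Y\rangle[X]&=X*Y\\
(C;D)^\dagger&=D^\dagger;C^\dagger & \hat\theta^\dagger&=\widehat{\theta^{-1}} &
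\langle Y\rangle^\dagger&=\langle Y\rangle\\
(C;D)^+&=C^+;D^+ & \hat\theta^+&=\widehat{\theta^+} &
\langle Y\rangle^+&=\langle\iota(Y)\rangle
\end{aligned}
\end{equation}
Applied from left to right and bottom-up, they turn every ground graph term into
a plain term, its \emph{flattening}. Thus every graph term, including every
intermediate term of an equational proof, describes a tree decomposition with
bags of size at most $K$.

\section{Strips and Sweeps}

\subsection{Finding a Strip}

\begin{definition}
A \emph{strip} of length $m$ in $H$ consists of nonempty, pairwise disjoint
\emph{units} $U_1,\ldots,U_m\subseteq H$ and pairwise disjoint vertex sets
$Z,S_0,\ldots,S_m$. All $S_a$ have the same size $w\geq0$, and:
\begin{enumerate}
\item[(S1)] $\partial U_a=Z\cup S_{a-1}\cup S_a$;
\item[(S2)] for $0<a<m$, the vertices of $S_a$ occur only in $U_a\cup U_{a+1}$;
\item[(S3)] $U_a$ is connected, where two tiles are adjacent if they share a
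vertex outside $Z$;
\item[(S4)] there are $w$ disjoint paths in $U_a$ from $S_{a-1}$ to $S_a$ that
avoid $Z$.
\end{enumerate}
\end{definition}

By (S1), a vertex outside $Z$ occurs in at most two units, and the paths of (S4)
in consecutive units concatenate to disjoint paths.

\begin{lemma}\label{lem:strip}
For every $m$ there is an $n$, depending only on $K$ and $m$, with the following
property. If $H$ has a narrow tiled tree and $|H|>n$, then $H$ contains a strip
of length $m$ with at most $n$ tiles in all.
\end{lemma}
\begin{proof}
Choose $r$ large enough for the use of Ramsey's theorem below. Let
$q=(r+1)^{K+1}$ and $n=2^q$.

\emph{A chain.} Root the trimmed tree at a leaf. The set of tiles below an
ordinary edge has a boundary of size at most $K$. One such set has $|H|-1$
tiles. Each such set with at least two tiles properly contains another of at
least half its size. Descending to a single tile and keeping the last $q$ sets,
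we get a strictly increasing chain of $q$ sets, each with at most $n$ tiles.

\emph{A linked chain.} Suppose that a strict chain has $(r+1)^{d+1}$ sets, with
boundaries of size at most $d$. Divide it into groups of $r+1$ consecutive sets.
If each group has a set with boundary smaller than $d$ between its first and
last members, these sets form a strict chain, and we repeat with $d-1$. The
process starts at $d=K$ and stops at some $d\geq0$. It yields sets
$Y_0\subsetneq\cdots\subsetneq Y_r$ with $|Y_r|\leq n$ and $|\partial Y_i|=d$,
such that $|\partial Y|\geq d$ whenever $Y_0\subseteq Y\subseteq Y_r$.

There are $d$ disjoint paths $P_1,\ldots,P_d$ in $Y_r\setminus Y_0$ from
$\partial Y_0$ to $\partial Y_r$. Otherwise, by Menger's theorem, a set $W$ of
fewer than $d$ vertices meets all such paths. Add to $Y_0$ every tile of
$Y_r\setminus Y_0$ that has a vertex reachable from $\partial Y_0$ by a path in
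$Y_r\setminus Y_0$ avoiding $W$. The resulting set has its boundary inside $W$,
a contradiction.

Each $P_h$ meets $\partial Y_i$, and hence does so in exactly one vertex
$s_{i,h}$. It uses tiles of $Y_i$ before that vertex, and tiles outside $Y_i$
after it.

\emph{The units.} For $i<j$, call two tiles of $Y_j\setminus Y_i$ adjacent if
they share a vertex outside $\partial Y_i\cap\partial Y_j$. Choose any connected
component $U_{ij}$, and put
\[E_{ij}=\{h\mid s_{i,h}=s_{j,h}\},\qquad
F_{ij}=\{h\mid s_{i,h}\in V(U_{ij})\}.\]
For $h\notin E_{ij}$, the part of $P_h$ from $s_{i,h}$ to $s_{j,h}$ is a path in
$Y_j\setminus Y_i$ that avoids $\partial Y_i\cap\partial Y_j$. So it is a path in
$U_{ij}$ if $h\in F_{ij}$, and it is disjoint from $V(U_{ij})$ otherwise.

By Ramsey's theorem, there are $m+1$ indices on whose pairs $(E_{ij},F_{ij})$
has a constant value $(E,F)$. Renumber them $0,\ldots,m$, and set
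\[U_a=U_{a-1,a},\qquad Z=\{s_{0,h}\mid h\in E\cap F\},\qquad
S_a=\{s_{a,h}\mid h\in F\setminus E\}.\]
Conditions (S3) and (S4) hold by construction. A vertex of $U_a$ outside
$\partial Y_{a-1}\cup\partial Y_a$ occurs only in $Y_a\setminus Y_{a-1}$, and
hence only in the component $U_a$. The other vertices of $U_a$ are those of
$Z\cup S_{a-1}\cup S_a$, and they also occur outside $U_a$. This gives (S1). For
$0<a<m$, a vertex of $S_a$ is in neither $\partial Y_{a-1}$ nor
$\partial Y_{a+1}$. So it occurs only in $Y_{a+1}\setminus Y_{a-1}$, and there
only in the components $U_a$ and $U_{a+1}$. This gives (S2).
\qed\end{proof}

\subsection{Straightening a Strip}

Fix a strip. A \emph{sweep} of $U_a$ is a tiled tree of
$U_a\cup\{\alpha,\beta\}$, where $\alpha$ and $\beta$ are new leaf tiles with
ports $Z\cup S_{a-1}$ and $Z\cup S_a$. Its \emph{spine} is the path from
$\alpha$ to $\beta$. The sweep \emph{carries} $p\geq0$ if it is narrow after the
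same $p$ new vertices are added to both $\alpha$ and $\beta$.

The \emph{capacity} $\capa(U_a)\leq K$ is the greatest number that a sweep of
$U_a$ carries, or $-1$ if there is none. When $\capa(U_a)\geq0$, we fix a sweep
$D_a$ that attains it. These choices do not depend on any tiled tree of $H$.
Sweeps of consecutive units are concatenated by joining $\beta$ of one to
$\alpha$ of the next and making both nodes blank.

\begin{example}[cont.\ of Ex.~\ref{ex:cycle}]
For $m<n$, the units $U_a=\{e_a\}$ form a strip with $S_a=\{v_a\}$ and
$Z=\emptyset$. Each unit has capacity $K-2$. For $K=3$, this leaves room for the
one vertex that must be remembered in order to close the cycle.
\end{example}

Let $T$ be a narrow tiled tree of $H$, and write $T_a=T[U_a]$. A triple $i<l<j$
is \emph{aligned} in $T$ if $T_i$ is disjoint from $T[U_l\cup U_j]$ and $T_j$ is
disjoint from $T[U_i\cup U_l]$.

\begin{lemma}\label{lem:aligned}
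There is a constant $c$, depending only on $K$, such that any $c$ indices of the
strip include a triple aligned in $T$.
\end{lemma}
\begin{proof}
By (S3), each node of $T_a$ holds a port of $U_a$ or lies in the span of a vertex
of $V(U_a)\setminus Z$. So every node lies in at most $2K+1$ of the hulls. The
intersection graph of subtrees of a tree is chordal, and pairwise intersecting
subtrees share a node. Hence the intersection graph of the hulls is
$(2K+1)$-colourable, and among any $c$ hulls at least $c/(2K+1)$ are pairwise
disjoint.

Suppose that no triple $i<l<j$ of these is aligned. Then in each triple either
$T_i$ or $T_j$ separates the other two hulls. For large $c$, Ramsey's theorem
gives four indices, say $1,2,3,4$, whose triples are all of the same kind. By
symmetry, let it be the first kind. Then $T_2,T_3,T_4$ lie in different
components of $T-T_1$. So $T_2$ does not separate $T_3$ from $T_4$, a
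contradiction.
\qed\end{proof}

The next lemma is the core of the proof. The tree $T$ itself shows that the
middle unit of an aligned triple has a certain capacity. This capacity is enough
to reinsert the units at a single edge.

\begin{lemma}\label{lem:straight}
Let $i<l<j$ be aligned in $T$, and suppose that $\capa(U_a)\geq\capa(U_l)$ for
$i<a<j$. Let $M=U_{i+1}\cup\cdots\cup U_{j-1}$. Then some edge $g$ of $T$
separates $T_i$ from $T_j$, is not the edge of a link outside $M$, and satisfies
the following.
\begin{enumerate}
\item At most $\capa(U_l)$ vertices outside $V(M)$ have $g$ in their span. In
particular, $\capa(U_l)\geq0$.
\item Forget $M$, and insert the concatenation $D_{i+1}\cdots D_{j-1}$ into $g$,
with its two ends made blank and with $D_{i+1}$ on the side of $T_i$. The
resulting tiled tree of $H$ is narrow.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q$ be the shortest path in $T$ from $T_i$ to $T_j$. By alignment, its first
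edge separates $T_i$ from $T_l\cup T_j$, and its last edge separates $T_j$ from
$T_i\cup T_l$. These two edges are therefore distinct. They are ordinary, since
a link edge with one end in a hull lies entirely in that hull. The span of every
$z\in Z$ contains $Q$.

Call a vertex \emph{foreign} if it is not in $V(M)$. Among the edges of $Q$ that
are not edges of links outside $M$, choose $g$ in the fewest spans of foreign
vertices. Let $p$ be their number. Every inner node of $Q$ is incident with an
ordinary edge of $Q$, so it too lies in at least $p$ foreign spans.

(1) We build a sweep of $U_l$ that carries $p$. Subdivide the first and last
edges of $Q$ by nodes $x$ and $y$, and keep the name $T$ for this narrow tree.
Forget all tiles outside $U_l$, attach $\alpha$ to $x$ and $\beta$ to $y$, and
add $p$ new vertices to $\alpha$ and $\beta$.

Consider a node of $T$, or the edge of a link of $U_l$. We charge each new span
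that contains it to an old span that contains it.
\begin{itemize}
\item A vertex of $V(U_l)\setminus(S_{l-1}\cup S_l)$ is charged to itself. Its
span within $T$ has not grown. For vertices of $Z$, this holds because $x$ and
$y$ lie on $Q$.
\item The $p$ added vertices have the spine as their span. They are charged to
distinct foreign vertices, which is possible by the choice of $p$.
\item Let $s\in S_{l-1}$. By (S4), there is a path $P_s$ from $S_i$ to $s$ in
$U_{i+1}\cup\cdots\cup U_{l-1}$. It is the single vertex $s$ if $l=i+1$. The span
of its first vertex meets $T_i$, the span of $s$ meets $T_l$, and $x$ separates
these two hulls. So the new span of $s$, within $T$, lies in the subtree of
Lemma~\ref{lem:cover}. We charge $s$ to a vertex of $P_s$.
\item The vertices of $S_l$ are treated symmetrically, using paths to $S_{j-1}$
and the node $y$.
\end{itemize}
The $2w$ paths are disjoint. They contain no foreign vertex, and no vertex of
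$V(U_l)$ other than their ends in $S_{l-1}\cup S_l$. So the charging is
injective, and none of these loads has increased. The loads of $\alpha$ and
$\beta$ are at most those of $x$ and $y$. Hence $\capa(U_l)\geq p$.

(2) Inside an inserted sweep $D_a$, the spans are those of $D_a$ together with
$p$ foreign spans that run along its spine. Since
$p\leq\capa(U_l)\leq\capa(U_a)$, all bounds on loads hold there.

Now consider an old node, or the edge of a link outside $M$. On the old part of
the tree, the spans of foreign vertices are unchanged. Those of $Z$ have not
grown, because they contained $g$. By (S1) and (S2), the only other spans that
reach the old part are those of $S_i$ and $S_{j-1}$. Outside $M$, these vertices
occur only in $U_i$ and in $U_j$, respectively.

Take the $w$ disjoint paths in $M$ from $S_i$ to $S_{j-1}$ given by (S4). Let $P$
be one of them, with ends $s$ and $s'$. The subtree that Lemma~\ref{lem:cover}
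assigns to $P$ in $T$ contains $Q$. So it contains the new spans of $s$ and $s'$
on the old part of the tree. These two spans lie on \emph{opposite sides of
$g$}. Hence at most one of them contains the node or edge under consideration,
and we charge it to a vertex of $P$. Again no load has increased.
\qed\end{proof}

\section{From Tiled Trees to Equations}

\subsection{Connecting Two Tiled Trees}

To \emph{expand} a link is to replace its edge by a given sweep with the same end
ports. The nodes of $\alpha$ and $\beta$ take the places of the two ports and
become blank. Two tiled trees differ by an \emph{$n$-step} if they are obtained,
by the same sequence of expansions, from two tiled trees that become equal when
some set of at most $n$ tiles is forgotten. Expanding the same link in both
trees of an $n$-step gives an $n$-step.

\begin{lemma}\label{lem:step}
Every $n$-step is a $(3n+1)$-rotation.
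\end{lemma}
\begin{proof}
Let $T,T'$ be the trees before expansion, $M$ the forgotten set, and $F$ the
common trimmed tree of the other tiles. In each of $T$ and $T'$, a link of $M$
that separates two of these other tiles lies on an ordinary edge of $F$. Delete
these at most $2n$ edges from $F$. Take as pieces the tile sets of the resulting
components and the single tiles of $M$. There are at most $3n+1$ pieces. They
have equal restrictions and disjoint hulls in $T$ and $T'$. An expansion changes
one piece, in the same way in both trees, and preserves both properties.
\qed\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $K$ there is an $N$ such that any two narrow tiled trees $T,T'$ of the
same set $H$ are connected by at most $2|H|$ $N$-rotations through narrow tiled
trees. If $T$ and $T'$ are paths, all trees in the sequence can be chosen to be
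paths. For fixed $K$, the sequence is computable in polynomial time.
\end{theorem}
\begin{proof}
Take $c$ from Lemma~\ref{lem:aligned}. Choose $m$ such that every sequence of $m$
numbers from $\{-1,\ldots,K\}$ has an interval in which the minimum of the
interval occurs at least $4c$ times. Such an $m$ exists by induction on the
number of values: if the overall minimum occurs less often, pass to a longest
interval that avoids it. Take $n$ from Lemma~\ref{lem:strip}, and let $N=3n+1$.
By Lemma~\ref{lem:step}, it suffices to connect $T$ and $T'$ by at most $2|H|$
$n$-steps through narrow trees. We use induction on $|H|$. If $|H|\leq n$, one
step is enough.

Otherwise take a strip of length $m$ with at most $n$ tiles, and an interval as
above in its sequence of capacities. Select every second occurrence of the
minimum in this interval. This gives at least $2c$ indices, no two of them
consecutive. By Lemma~\ref{lem:aligned}, fewer than $c$ of them fail to be the
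middle of a triple of selected indices aligned in $T$. The same holds for $T'$.
So some index $l$ is such a middle in both trees.

Apply Lemma~\ref{lem:straight} to the two triples. We obtain narrow trees $T^*$
and $T'^*$, each one $n$-step away from $T$ and $T'$, respectively. The last
index of either triple is at least $l+2$. So both trees contain the sweep
$D=D_lD_{l+1}$, which carries $\capa(U_l)$.

Form $H'$ by replacing $U_l\cup U_{l+1}$ with one link $e$. Its ports are
$Z\cup S_{l-1}$ and $Z\cup S_{l+1}$, and its limit is $|Z|+\capa(U_l)$. Then
$|H'|<|H|$. Replace $D$ by $e$ in $T^*$ and in $T'^*$. The loads of the remaining
nodes and edges do not change. The edge of $e$ lies only in the spans of $Z$ and
of the vertices counted in Lemma~\ref{lem:straight}(1). So we get two narrow
tiled trees of $H'$. By induction, they are connected by at most $2|H'|$
$n$-steps.

Expand $e$ to $D$ throughout this sequence. In each tree, the edge of $e$ lies in
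the spans of $Z$ and in at most $\capa(U_l)$ other spans. After the expansion,
each of the latter adds at most one to the loads along the spine of $D$, and
nothing elsewhere in $D$. Loads outside $D$ do not grow. So all expanded trees
are narrow. They connect $T^*$ to $T'^*$, and the total number of steps is at
most $2|H'|+2\leq2|H|$.

For paths, define capacities using only sweeps that are paths. If $T$ is a path,
the sweep built in Lemma~\ref{lem:straight}(1) trims to a path, since $T_l$ lies
between $x$ and $y$. Inserting, replacing and expanding such sweeps preserves
paths, so the proof applies unchanged.

Finally, the strip and its sweeps have bounded size and can be found by
exhaustive search. The rest of each of the at most $|H|$ stages takes polynomial
time.
\qed\end{proof}

For path decompositions, a move simply cuts the sequence of hyperedges into at
most $N$ intervals, permutes them, and reverses some of them.

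\subsection{A Finite Axiomatization}

A plain term is \emph{full} if every vertex of its value belongs to an occurrence
of an atom. A full term has a narrow tiled tree. Its leaf tiles are the
occurrences of atoms and one tile $\rho$, placed above the root, whose port is
the set of sources. Its blank nodes are the occurrences of $*$. Conversely, every
narrow tiled tree of these tiles comes from a full term, in which the sources at
each node are the vertices whose spans contain that node.

Let $E_0$ be the finite set consisting of (\ref{eq:flat}), the equations
$X*Y=Y*X$ and $X=\mathit{id}(X)$, and all valid equations of the forms
\begin{gather*}
X=X*\theta(a)\quad\text{for an edgeless atom $a$},\qquad
\theta(\theta'(X))=\theta''(X),\\
\theta(\theta_1(X)*\theta_2(Y))=\theta'(\theta'_1(X)*\theta'_2(Y)).
\end{gather*}

\begin{lemma}\label{lem:same}
Two full terms with the same value, the same occurrences of atoms and the same
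tiled tree are provably equal from $E_0$.
\end{lemma}
\begin{proof}
In a full term, no vertex is both created and dropped within a chain of unary
operations. So we can arrange that there is exactly one operation $\theta$ on
each edge of the tiled tree. The nodes at which a vertex $v$ is a source form a
subtree that contains its span. If this subtree is larger than the span, one of
its leaves is a blank node outside the span. There $v$ is shared with only one
neighbour, and an equation of the last form removes it. Once no such removal is
possible, the two terms differ only in the order of arguments and in the
numbering of sources at blank nodes. Commutativity and equations of the last form
remove these differences.
\qed\end{proof}

\begin{lemma}\label{lem:scheme}
Let two full terms have the same value and the same occurrences of atoms, and let
their tiled trees $T,T'$ differ by an $N$-rotation. Then they are provably equal
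from $E_0$ and one valid equation whose size is bounded in terms of $K$ and $N$.
\end{lemma}
\begin{proof}
For a piece $X$, let $F_X$ be the trimmed tree $T|X=T'|X$. Its hulls in $T$ and
$T'$ are subdivisions of $F_X$. Contracting all hulls in either tree leaves fewer
than $2N$ nodes, since the nodes outside the hulls have degree three. This bounds
the number of nodes outside the hulls and the number of subdividing nodes. It
also gives $|\partial X|\leq2NK$.

Mark the following nodes of each $F_X$:
\begin{enumerate}
\item[(a)] the ends of all edges subdivided in $T$ or $T'$, the node of $\rho$ if
$\rho\in X$, and the only node if $|X|=1$;
\item[(b)] for each $v\in\partial X$ and each node marked in (a), the nearest
node of the span of $v$ in $F_X$;
\item[(c)] the branching nodes of the least subtree containing these marks.
\end{enumerate}
The number of marks is bounded in terms of $K$ and $N$. Each component $\Gamma$
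of the unmarked part is adjacent to one or two marked nodes, and it appears
unchanged in both $T$ and $T'$. We also write $\Gamma$ for its set of tiles. If
$\Gamma$ has one marked neighbour, it is a subtree not containing $\rho$, and we
represent it by a plain term with sources $\partial\Gamma$.

Suppose that $\Gamma$ has two marked neighbours, and let $v\in V(\Gamma)$. We
claim that if $v$ occurs beyond one end of $\Gamma$ in $T$ or in $T'$, then it
does so in $F_X$. Otherwise $v\in\partial X$, and a node marked in (a) lies
beyond that end. The node of the span of $v$ in $F_X$ nearest to it then lies in
$\Gamma$, contrary to (b).

So the sets $L$ and $R$ of vertices of $\Gamma$ that occur beyond its two ends
are the same in $T$ and $T'$. Let $x_1,\ldots,x_q$ be the path through $\Gamma$
from the end of $L$ to the end of $R$. Let $B_i$ be the set of vertices of
$V(\Gamma)$ whose spans contain $x_i$. This set too is the same in both trees.
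Represent $\Gamma$ by the context term
\[\hat\theta_0;\langle t_1\rangle;\hat\theta_1;\cdots;
\langle t_q\rangle;\hat\theta_q\]
with inputs $L$ and outputs $R$. Here $t_i$ is a plain term with sources $B_i$
for the subtree hanging at $x_i$, and the maps $\theta_i$ match equal vertices.
The cost is $\max_i|B_i|$. In either tree, the span of a vertex outside
$V(\Gamma)$ contains all of $x_1,\ldots,x_q$ or none of them. If $p$ such spans
contain them, then $\max_i|B_i|+p\leq K$, so the context may be framed $p$ times.

Now read $T$, rooted at $\rho$, as a term $\ell$ with one variable for each
component. A context variable is rotated if its inputs face $\rho$. It is then
framed $p$ times and applied to the term below it. Read $T'$ as a term $r$ in the
same way. Both terms have size bounded in terms of $K$ and $N$, and both contain
each variable once.

Interpret each variable as a single hyperedge, with a label of its own, on the
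vertices of $\partial\Gamma$. Then $\ell$ and $r$ have the same value, namely the
given graph with each component replaced by its hyperedge. The sorts record which
inputs coincide with outputs, so the value under any other interpretation arises
from this one by hyperedge replacement. Hence $\ell=r$ is valid. Finally,
substitute the terms chosen for the components. The two sides flatten to full
terms with tiled trees $T$ and $T'$, and Lemma~\ref{lem:same} applies.
\qed\end{proof}

\begin{theorem}\label{thm:eq}
For every $K$ and every finite alphabet, there is a finite set $E$ of valid
equations in the signature of Sect.~\ref{sec:terms} such that two ground graph
terms have the same value if and only if they are provably equal from $E$.
\end{theorem}
\begin{proof}
Take $N$ from Theorem~\ref{thm:main}. Let $E$ consist of $E_0$ and all valid
equations within the size bound of Lemma~\ref{lem:scheme}, up to renaming of
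variables. Soundness is clear.

Given two terms with the same value, flatten them and identify their values by
an isomorphism. Using $X=X*\theta(a)$, add edgeless atoms until both terms are
full, have equally many empty atoms, and have equally many edgeless atoms at each
vertex. Their occurrences of atoms can now be identified. So their tiled trees
are narrow trees of the same set of tiles. Connect these by
Theorem~\ref{thm:main}, choose a full term for each intermediate tree, and apply
Lemma~\ref{lem:scheme} to each move.
\qed\end{proof}

\subsection{Entailments}

Label a points-to atom $x\mapsto(y_1,\ldots,y_r)$ by $r$ and by the positions
that hold $\mathbf{nil}$. Consider an inductive system without equalities or
disequalities. Assume that each rule has at most $K$ variables, and that the
arguments of each predicate occurrence are distinct variables other than
$\mathbf{nil}$. Every complete unfolding is then a plain term. We do not assume
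that the rules are connected or that the heaps are local.

\begin{corollary}\label{cor:sl}
Let $P$ and $Q$ be predicates of equal arity in such a system. Suppose that each
of their complete unfoldings allocates each of its variables, free or quantified,
exactly once. Then $P$ entails $Q$ if and only if every unfolding of $P$ is
provably equal from $E$ to an unfolding of $Q$.
\end{corollary}
\begin{proof}
Allocated variables denote distinct non-null locations. So the models of an
unfolding are exactly the states isomorphic to its value, and entailment is
inclusion between the two sets of values. Apply Theorem~\ref{thm:eq}.
\qed\end{proof}

This has the form of the completeness theorem of \cite{IRV}: entailment is
inclusion of one tree language in the closure of another. It does not give an
algorithm, and entailment for disconnected rules is undecidable in general
\cite{IRV}.

\section{Necessity of Rotation}

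Context variables alone already let an equation move arbitrarily long segments of
a tree. We show that the segments must also be turned around.

Let $K\geq5$ and let $n$ be large. Put $A=\{a_1,a_2\}$, $B=\{b_1,b_2\}$ and
$V=A\cup B\cup\{v_1,\ldots,v_n\}$. The directed graph $G_n$ has the edges
$v_i\to v_{i+1}$ and $v_i\to v_{i+2}$. It also has all edges from
$\{v_{n-1},v_n\}$ to $A$, from $A$ to $B$, and from $B$ to $\{v_1,v_2\}$.
Finally, it has $K-5$ further vertices, each receiving an edge from every vertex
of $V$. The sources are these further vertices together with $a_1$ and $b_1$.

In a plain term, regard each operation $\theta$ as dropping its sources one at a
time, in the order of their numbers. Write $u\prec v$ if $u$ is dropped inside
the subterm from which $v$ is dropped. This is a forest order on the non-source
vertices, in which adjacent vertices are comparable.

\begin{lemma}\label{lem:rigid}
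Every plain term for $G_n$ satisfies $v_n\prec v_{n-1}\prec\cdots\prec v_3$ or
$v_1\prec v_2\prec\cdots\prec v_{n-2}$. Both cases occur.
\end{lemma}
\begin{proof}
We work in the undirected graph induced by $V$, and write $\mathcal N(C)$ for the
set of neighbours of $C$ outside $C$. Take the bags $A\cup\{v_1,v_2,b\}$ for
$b=b_1,b_2$, followed by $A\cup\{v_i,v_{i+1},v_{i+2}\}$ for $i=1,\ldots,n-2$, and
add the $K-5$ further vertices to each. Rooted at its first bag, this path
decomposition gives a term of the first kind. The second kind is symmetric.

Call $A$, $B$ and the sets $\{v_i,v_{i+1}\}$ \emph{sections}, and call the last
of these \emph{$v$-sections}. Deleting a set $W$ of at most four vertices leaves
a connected graph unless $W$ consists of two disjoint sections. To see this,
suppose that $W$ has no two disjoint sections. If it contains no $v$-section, the
remaining $v_i$ are connected, and every remaining vertex of $A\cup B$ has a
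neighbour among them. Otherwise $W$ contains neither $A$ nor $B$. Then
$(A\cup B)\setminus W$ is connected, and the remaining $v_i$ form at most two
connected stretches, each adjacent to it.

Now take any plain term for $G_n$. For a non-source vertex $v$, the \emph{block}
$C_v$ is the component of $v$ in the graph induced by $\{u\mid u\preceq v\}$.
There are $n+2$ distinct blocks. They are nested or disjoint, and the largest is
$V\setminus\{a_1,b_1\}$. The maximal blocks properly inside $C_v$ are the
components of $C_v\setminus\{v\}$. Just before $v$ is dropped, the sources
include $v$, $\mathcal N(C_v)$ and the $K-5$ further vertices. Hence
$|\mathcal N(C_v)|\leq4$.

Call a block \emph{small} if it misses at least five vertices of $V$. The other
blocks form a chain of at most three sets, so at least $n-1$ blocks are small.
The neighbourhood of a small block disconnects the graph. It therefore consists
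of two disjoint sections, and it is not $A\cup B$.

Let $C_v$ be the least block that is not small, and let
$W=(V\setminus C_v)\cup\{v\}$. Then $|W|\leq5$ and $a_1,b_1\in W$. Every maximal
small block has its neighbourhood inside $W$. So these neighbourhoods are either
all of the form $A\cup S$ or all of the form $B\cup S$, with $S$ a $v$-section.
By symmetry, assume the former. This form is inherited by smaller blocks: if
$\mathcal N(C_u)=A\cup S$, then the components of $C_u\setminus\{u\}$ have their
neighbourhoods inside $A\cup S\cup\{u\}$, where any two disjoint sections are $A$
and a $v$-section.

Thus each small block is a component, not containing $b_1$, of the graph left
after deleting $A$ and a $v$-section. The only such sets are $\{b_2\}$ and
$\{v_j,\ldots,v_n\}$ for $3\leq j\leq n$. There are $n-1$ of them, so all of them
are blocks. Hence $v_n\prec\cdots\prec v_3$.
\qed\end{proof}

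\begin{theorem}\label{thm:neg}
Let $K\geq5$, and let the alphabet have a binary label. If rotation is removed
from the signature of Sect.~\ref{sec:terms}, then no finite set of valid
equations proves all equalities between ground graph terms.
\end{theorem}
\begin{proof}
Take a finite set of valid equations without rotation, with at most $s$ symbols
on each side. For a term $t$ with value $G_n$, call an edge $u\to v$
\emph{inward} if $v\prec u$ in the flattening of $t$. Every vertex of $V$ has at
most five neighbours in $V$. So, by Lemma~\ref{lem:rigid}, there are either at
least $n-3$ inward edges or at most $20$, and both cases occur. It suffices to
show that one proof step lowers their number by at most $10Ks$. For large $n$,
no proof then leads from the first case to the second.

Consider a step that replaces an instance of $\ell$ by the same instance of $r$.
Each variable occurs equally often in $\ell$ and $r$. Otherwise, adding an
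isolated vertex to its value would refute the equation. So the term outside the
instance, and the terms substituted for the occurrences of variables, correspond
one-to-one before and after the step. Call them the \emph{parts}.

Call a vertex \emph{exposed} if it is a source, input or output of the subterm at
some position of $\ell$. At most $2Ks$ vertices are exposed, so at most $10Ks$
inward edges have an exposed end. Take any other inward edge. Its atom lies in
one part, and both its ends are dropped by operations $\theta$ or $\hat\theta$ of
that part. The same operations drop them after the step.

Without rotation, flattening turns each $\hat\theta$ into $\theta$, extended by
some last sources that it does not drop. It always nests $C;D$ as
$D[C[\,\cdot\,]]$. So the nesting of two operations in the flattening depends only
on the paths to them from their least common ancestor in the term. For two
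operations in the same part, the step does not change these paths. The
corresponding edge is therefore still inward.
\qed\end{proof}

The threshold cannot be lowered to $K=4$, where the plain operations already have
a finite axiomatization \cite{DHP}.

\section{Conclusion}

Rotation was introduced in \cite{IRV} to account for the different trees that
describe a local heap. Applied to boundedly many pieces at a time, it accounts
for the different trees that describe any hypergraph, and it does so within the
width of the given trees. This yields a finite axiomatization of graph equality
at every tree-width, in a signature with contexts. From tree-width four on,
rotation cannot be removed from that signature.

Our bound on the number of pieces comes from Ramsey's theorem and is probably far
from optimal. We do not know whether polynomially many pieces suffice. It also
remains to be seen whether closing a tree automaton under a few rotations with
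few pieces gives a useful entailment test for the non-local structures that occur
in programs.

\end{document}
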